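# EXACT FEASIBILITY BOUNDS AT THE OBSERVED COMPLEXITY FOR CONVEX SCENARIO PROGRAMS, WITHOUT NONDEGENERACY

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a convex program with $d$ variables and $N\ge d$ independently sampled constraints, the theorem of Campi and Garatti bounds the probability that the violation of the solution exceeds a fixed level by a binomial tail with $d$ terms. We let the level be any nondecreasing function of the complexity, that is, the least number of sampled constraints that reproduce the solution. Assuming that every finite instance has a unique solution, but allowing degeneracy, we determine the worst case exactly. It is the probability that one of the first $d$ order statistics of $N$ uniform variables exceeds its level. Constant levels give back the Campi–Garatti bound. The result also improves a recent dimension-free bound of Calafiore, which needs $d+1$ order statistics to cover every outcome of these programs. We then consider uniquely solvable programs, convex or not, whose complexity never exceeds $k$, with $2\le k\le N$. For them the tail with $k$ terms must be enlarged by a fraction of the next term. We prove that the fraction $k/(k+1)$ suffices, and that for $k=2$ the exact fraction is $1/2$.

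**Key words.** scenario approach, convex optimization, chance constraints, degeneracy, exterior algebra, collapsibility

**AMS subject classifications.** 90C25, 90C15, 52A35, 05D05

## 1. Introduction.

Consider the minimization of a linear cost over a convex set $\mathcal X\subseteq\mathbb R^d$ under convex constraints $x\in\mathcal X_\delta$, where the parameter $\delta\in\Delta$ is distributed according to a probability $\mathbb P$. In the scenario approach [4], one draws $\delta^{(1)},\dots,\delta^{(N)}$ independently from $\mathbb P$ and solves

$$\mathrm{RP}_N:\quad \min_{x\in\mathcal X}\ c^Tx\qquad\text{subject to } x\in\mathcal X_{\delta^{(i)}},\quad i=1,\dots,N.$$

The solution $x_N^*$ is judged by the share of all constraints that it fails.

**DEFINITION 1** (violation probability [4]). *For $x\in\mathcal X$, put $V(x)=\mathbb P\{\delta: x\notin\mathcal X_\delta\}$.*

Write

$$b_i(\epsilon)=\binom Ni\epsilon^i(1-\epsilon)^{N-i},\qquad B_k(\epsilon)=\sum_{i=0}^{k-1}b_i(\epsilon).$$

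Campi and Garatti [5, Theorem 1] proved that

$$\mathbb P^N\{V(x_N^*)>\epsilon\}\le B_d(\epsilon)\tag{1}$$

if every finite instance has a unique solution and a feasible set with nonempty interior. Zhang and Yang later removed the condition on the interior (see [3, section 1.2]). Fully-supported problems attain (1), so a stronger statement must use more information about the sample.

The natural information is the *complexity* $s_N^*$, the least number of sampled constraints that reproduce $x_N^*$. One fixes levels $\epsilon_0\le\epsilon_1\le\cdots$ beforehand and, after solving, asserts that $V(x_N^*)\le\epsilon_{s_N^*}$. This idea was developed in [6, 8] for nondegenerate problems, in which the minimal set of constraints reproducing the solution is unique. Dimension-free bounds that allow degeneracy followed in [7, 9].

The strongest dimension-free result is due to Calafiore [3]. Let $U_{(1)}<\dots<U_{(N)}$ be the order statistics of $N$ independent uniform variables on $(0,1)$, and for $k\le N$ put

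$$\beta_k=\Pr\{U_{(j+1)}>\epsilon_j\ \text{ for some } j\in\{0,\dots,k-1\}\}.\tag{2}$$

Theorem 1 of [3] gives, for a class that includes all uniquely solvable programs,

$$\mathbb P^N\{s_N^*<k\ \text{ and }\ V(x_N^*)>\epsilon_{s_N^*}\}\le\beta_k,\tag{3}$$

and it shows that linear programs in $2k$ variables approach this bound.

For convex programs in $d$ variables, neither of (1) and (3) contains the other. The complexity can equal $d$, so covering all outcomes with (3) requires $k=d+1$. For a constant level this yields $B_{d+1}(\epsilon)$, one term more than (1).

Knowing that $s_N^*\le d$ is not enough to remove that term. Let $M_k(\epsilon)$ be the supremum of $\mathbb P^N\{V(x_N^*)>\epsilon\}$ over uniquely solvable programs, convex or not, whose complexity never exceeds $k$. It is shown in [3] that, for $N\ge k\ge2$,

$$B_k(\epsilon)+\pi_k\,b_k(\epsilon)\le M_k(\epsilon)\le B_k(\epsilon)+b_k(\epsilon).\tag{4}$$

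Here $\pi_k\ge 1/2$ is the Turán density of the complete $k$-uniform hypergraph on $k+1$ vertices, and $\pi_2=1/2$.

In this paper we prove that, for $N\ge d$ and every convex problem in $d$ variables whose finite instances have unique solutions,

$$\mathbb P^N\{V(x_N^*)>\epsilon_{\min\{s_N^*,\,d-1\}}\}\le\beta_d.\tag{5}$$

Degeneracy is allowed. For such problems, (5) implies both (1) and (3). It says that complexity $d$ can be certified at the level of complexity $d-1$ with no loss of confidence. For every choice of nondecreasing levels, $\beta_d$ is the exact worst case in $d$ variables.

We also improve the upper bound in (4):

$$M_2(\epsilon)=B_2(\epsilon)+\tfrac12\,b_2(\epsilon),\qquad M_k(\epsilon)\le B_k(\epsilon)+\tfrac{k}{k+1}\,b_k(\epsilon).\tag{6}$$

As in [3], we first work with a finite population of constraints and then let it grow. The counting uses the exterior algebra method of Lovász [12]. Combining that method with Wegner's collapsibility theorem [15] is an idea of Kalai [10]; see also [1]. The new step behind (5) is to localize this combination at the costliest sample in a linear relation, so that it can be imposed together with the conditions for all smaller complexities.

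## 2. Main results.

Let $\mathrm P_m$ denote the program with a fixed list of $m\ge0$ constraints in place of the $N$ sampled ones.

*Assumption 1.* Every $\mathrm P_m$ has exactly one solution $x_m^*$.

**DEFINITION 2** (complexity [9]). *The complexity $s_m^*$ of $\mathrm P_m$ is the least size of a sublist of its constraints, possibly empty, whose solution is $x_m^*$.*

For convex programs $s_m^*\le d$; see [11, 4]. As in [5], measurability of the events considered is assumed. We write $[n]=\{1,\dots,n\}$.

**THEOREM 1.** *Let $N\ge d\ge1$ and $0<\epsilon_0\le\dots\le\epsilon_{d-1}\le1$, and put $\epsilon_j=\epsilon_{d-1}$ for $j\ge d$. If $\mathcal X$ and all $\mathcal X_\delta$ are convex subsets of $\mathbb R^d$ and Assumption 1 holds, then*

$$\mathbb P^N\{V(x_N^*)>\epsilon_{s_N^*}\}\le\beta_d.\tag{7}$$

*Moreover, $\beta_d$ is the supremum of the left-hand side over these problems. It remains the supremum if $\Delta$ is finite, all sets are polyhedra in $\mathbb R^d$, and every $\mathrm P_m$ has a feasible set with nonempty interior.*

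The second theorem replaces convexity and the number of variables by a bound on the complexity.

**THEOREM 2.** *Let $N\ge k\ge2$ and $0<\epsilon<1$. Let $\mathcal X$ be any set, the $\mathcal X_\delta$ any subsets, and the cost any real function on $\mathcal X$. Suppose that Assumption 1 holds and that, for every $m$, $s_m^*\le k$ with probability 1. Then*

$$\mathbb P^N\{V(x_N^*)>\epsilon\}\le B_k(\epsilon)+\theta_k\,b_k(\epsilon),\qquad \theta_2=\frac12,\quad \theta_k=\frac k{k+1}\ \ (k\ge3).\tag{8}$$

*For $k=2$, the right-hand side is the supremum over these problems.*

The proofs are in sections 3 and 4.

### 2.1. Discussion.

1\. If all levels equal $\epsilon$, then $\beta_d=\Pr\{U_{(d)}>\epsilon\}=B_d(\epsilon)$, and (7) is (1). For general levels, $\beta_d$ can be computed by the recursion in [3, section 3.1]. Since the levels are nondecreasing, the size of any sublist that reproduces the solution may be used in place of $s_N^*$.

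2\. For degenerate problems, (1) and (3) bound the left-hand side of (7) in two ways. One is $\beta_{d+1}$. The other is $\beta_{d-1}+B_d(\epsilon_{d-1})$, obtained by using (3) for $s_N^*\le d-2$ and (1) otherwise. Both are strictly larger than $\beta_d$ when $N>d\ge2$ and $\epsilon_{d-1}<1$. The second is at most $2\beta_d$, so the numerical gain over it is limited, and Theorem 1 shows that no further gain is possible.

For $d=2$ one has $\beta_2=(1-\epsilon_0)^N+N\epsilon_0(1-\epsilon_1)^{N-1}$. Table 1 compares the three bounds.

*Table 1. Bounds on the left-hand side of (7) for $d=2$, $\epsilon_0=0.012$, $\epsilon_1=\epsilon_2=0.015$.*

| $N$ | 250 | 500 | 750 | 1000 |
|---|---|---|---|---|
| Theorem 1 | $0.119$ | $5.57\cdot10^{-3}$ | $2.26\cdot10^{-4}$ | $9.04\cdot10^{-6}$ |
| (1) and (3) combined | $0.159$ | $6.89\cdot10^{-3}$ | $2.65\cdot10^{-4}$ | $1.01\cdot10^{-5}$ |
| (3) alone | $0.277$ | $2.01\cdot10^{-2}$ | $9.73\cdot10^{-4}$ | $3.94\cdot10^{-5}$ |

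3\. Let $k\le d-2$. Take $\epsilon_j=\epsilon$ for $j\le k$ and $\epsilon_j=1$ for $j>k$. Theorem 1 shows that the supremum of $\mathbb P^N\{s_N^*\le k,\ V(x_N^*)>\epsilon\}$ over convex problems in $d$ variables is $B_{k+1}(\epsilon)$. This was left open in [3, section 3] for $d/2-1<k\le d-2$.

4\. In [5], degeneracy is removed by perturbing the constraints. A perturbation can raise the complexity, and with it the level, so that argument does not give (7). The obstacle is real: a bound $k$ on the complexity gives $B_k(\epsilon)$ for nondegenerate problems [2], but by (4) it does not for degenerate ones. Our proof leaves the constraints unperturbed.

5\. Pikhurko [14] proved that $1-\pi_k\le C/k$ for an absolute constant $C$. Together with (4) and (8), this gives

$$1-\frac Ck\le\frac{M_k(\epsilon)-B_k(\epsilon)}{b_k(\epsilon)}\le1-\frac1{k+1}.$$

Thus the fraction of the extra term that must be kept is $1-\Theta(1/k)$, uniformly in $N$ and $\epsilon$. We do not determine it exactly for $k\ge3$. By (4), any valid constant in (8) is also an upper bound on $\pi_k$.

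6\. Linearity of the cost is not needed for (7). The proof applies to any cost with values in a totally ordered set and with convex sublevel sets, provided that Assumption 1 holds. This covers quasiconvex costs without an additional variable. It also covers the minimum-norm tie-break of [5], by ordering the pairs $(c^Tx,\|x\|)$ lexicographically.

## 3. Proof of Theorem 1.

Part 1 constructs problems that approach $\beta_d$, and Part 2 proves (7).

**PART 1: LINEAR PROGRAMS IN $d$ VARIABLES THAT APPROACH $\beta_d$.**

Let $\mathbb P$ be uniform on $\Delta=[M]$, and put

$$m_j=\min\{M,\ \lfloor\epsilon_jM\rfloor+j+1\},\qquad j=0,\dots,d-1.$$

These numbers are nondecreasing. Set $a_{\delta j}=0$ for $\delta>m_j$, and let the remaining $a_{\delta j}$ be algebraically independent over $\mathbb Q$. A square submatrix with nonzero diagonal is then nonsingular, because its determinant is a nonzero polynomial in these entries.

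For $y\in\mathbb R^{d-1}$ and a number $w>1$ to be chosen, define

$$\ell_\delta(y)=a_{\delta0}+\sum_{j=1}^{d-1}a_{\delta j}y_j,\qquad g(y)=\sum_{j=1}^{d-1}w^j|y_j|.$$

The variable is $x=(t,y)\in\mathbb R^d$, the cost is $t$ for the moment, and

$$\mathcal X=\{t\ge g(y)\},\qquad \mathcal X_\delta=\{t\ge g(y)+w^d|\ell_\delta(y)|\}.$$

All feasible sets are polyhedra with nonempty interior.

Let $S\subseteq[M]$ be a set of constraints such that $|S\cap[m_k]|\le k$ for some $k\le d-1$, and take the least such $k$. By minimality, $S\cap[m_k]$ has exactly $k$ elements $\delta_1<\dots<\delta_k$, and $\delta_i\le m_{i-1}\le m_i$.

The matrix $(a_{\delta_ij})_{i,j=1}^k$ is therefore nonsingular. Hence there is a unique $y^*$ with $y_j^*=0$ for $j>k$ and $\ell_{\delta_i}(y^*)=0$ for $i\le k$. It has two further properties.

- If $\delta>m_k$, then $\ell_\delta(y^*)=0$, because $a_{\delta j}=0$ for $j\le k$.
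- If $\delta\in[m_k]\setminus S$, then $\ell_\delta(y^*)\ne0$. Indeed, the matrix with rows $\delta_1,\dots,\delta_k,\delta$ and columns $0,\dots,k$ has nonzero diagonal, so it does not annihilate $(1,y_1^*,\dots,y_k^*)$.

By nonsingularity, there is a constant $C_0$ such that, for all $y$,

$$\sum_{j=1}^k|y_j-y_j^*|\le C_0\,\rho(y),\qquad\text{where }\ \rho(y)=\sum_{j>k}|y_j|+\max_{i\le k}|\ell_{\delta_i}(y)|.$$

An empty maximum is read as $0$. The constant does not depend on $w$, and one constant serves for all the finitely many $S$. Choose $w>\max\{1,C_0\}$. Then

$$g(y)+w^d\max_{\delta\in S}|\ell_\delta(y)|-g(y^*)\ge(w^{k+1}-C_0w^k)\,\rho(y),$$

and $\rho(y)>0$ unless $y=y^*$. So $(g(y^*),y^*)$ is the unique solution, both for $S$ and for $\{\delta_1,\dots,\delta_k\}$. Its complexity is at most $k$, and its violation probability is $(m_k-k)/M$.

We next obtain uniqueness for the other sets $S$. For every $c$ close to $(1,0,\dots,0)$, the cost $c^Tx$ has bounded sublevel sets on $\mathcal X$. Each of the finitely many instances then attains its minimum at a vertex. If $c$ is close enough, the unique solutions found above remain strictly cheaper than all other vertices of their instances. Choose such a $c$ that takes distinct values at distinct vertices. Assumption 1 now holds.

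Finally, generate $\delta^{(i)}=\lceil MU_i\rceil$ from independent uniform variables $U_i$. Suppose that $U_{(j+1)}>m_j/M$ for some $j\le d-1$. Then $m_j<M$, and the set $S$ of sampled values satisfies $|S\cap[m_j]|\le j$. The analysis above applies with some $k\le j$ and gives

$$V(x_N^*)=\frac{\lfloor\epsilon_kM\rfloor+1}{M}>\epsilon_k\ge\epsilon_{s_N^*}.$$

The left-hand side of (7) is thus at least $\Pr\{U_{(j+1)}>m_j/M\text{ for some }j\le d-1\}$. This tends to $\beta_d$ as $M\to\infty$.

**PART 2: INEQUALITY (7) FOR EVERY CONVEX PROBLEM.**

Fix a list $\delta^{(1)},\dots,\delta^{(n)}$ with $n\ge N$. For $S\subseteq[n]$, let $x_S$, $J(S)$ and $s(S)$ be the solution, the optimal cost and the complexity of the program with the constraints indexed by $S$. Let

$$Z(S)=\{i\in[n]:x_S\notin\mathcal X_{\delta^{(i)}}\},$$

a set disjoint from $S$. If $A\subseteq S$, then $x_S$ is feasible for $A$, so $J(A)\le J(S)$. By uniqueness,

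$$A\subseteq S\ \text{ and }\ J(S)\le J(A)\quad\Longrightarrow\quad x_S=x_A\ \text{ and }\ Z(S)=Z(A).\tag{9}$$

Step 1 is algebraic, and Step 2 is the only place where convexity is used. Step 3 counts the samples that violate too many of the $n$ constraints, and Step 4 lets $n\to\infty$.

*Step 1 (exterior algebra).* Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$. For indexed vectors $u_i$, write $u_S$ for the exterior product of the $u_i$, $i\in S$, in increasing order of the index. Each $\omega\in\bigwedge^N\mathbb R^n$ is a unique combination of the $e_S$ with $|S|=N$. Its *support* $\operatorname{supp}\omega$ is the family of sets $S$ with nonzero coefficient.

Put $f_h=(1^{h-1},2^{h-1},\dots,n^{h-1})$ for $h\in[n]$, and $L_r=\operatorname{span}\{f_1,\dots,f_r\}$. The $f_h$ form a basis of $\mathbb R^n$. By polynomial interpolation, restriction to any $r$ coordinates maps $L_r$ bijectively onto $\mathbb R^r$. Define

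$$K(r,j)=\operatorname{span}\{f_T:\ |T|=N,\ |T\cap[r]|\ge j\}.$$

This is the span of all products of $N$ vectors of which at least $j$ lie in $L_r$. Consequently, in any basis of $\mathbb R^n$ that extends a basis of $L_r$, the space $K(r,j)$ is spanned by the products of basis vectors with at least $j$ factors in $L_r$.

**LEMMA 1.** *Let $1\le j\le r\le n$ and $\omega\in K(r,j)$. Let $A,Z\subseteq[n]$ be disjoint, with $|A|<j$. Suppose that some member of $\operatorname{supp}\omega$ contains $A$, and that every such member is disjoint from $Z$. Then:*

(i) *$|Z|\le r-j$;*

(ii) *there is $\omega'\in K(r,j)$, supported on sets disjoint from $Z$, that has the same coefficients as $\omega$ on all sets containing $A$.*

*Proof.* Suppose first that $|A|+|Z|\le r$. Let $E$ be the span of the $e_i$ with $i\notin A\cup Z$. By interpolation, for each $i\in A\cup Z$ there is $g_i\in L_r$ with $g_i-e_i\in E$, and

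$$\dim(L_r\cap E)=r-|A|-|Z|.$$

Extend a basis of $L_r\cap E$ to a basis of $E$. Together with the $g_i$, this is a basis of $\mathbb R^n$ extending a basis of $L_r$. Expanding in it gives

$$\omega=\sum_{D\subseteq A\cup Z}g_D\wedge\eta_D,\qquad \eta_D\in\textstyle\bigwedge E,$$

where every summand lies in $K(r,j)$.

Each set $S$ in the support of $g_D\wedge\eta_D$ satisfies $S\cap(A\cup Z)\subseteq D$. The part of this summand on which equality holds is $e_D\wedge\eta_D$. In particular, only summands with $D\supseteq A$ contribute to sets containing $A$, and at least one of them is nonzero.

Let $D\supseteq A$ be maximal with $\eta_D\ne0$. No other summand can cancel $e_D\wedge\eta_D$, so some member of $\operatorname{supp}\omega$ contains $D$. The hypothesis forces $D=A$. Thus $\omega'=g_A\wedge\eta_A$ is the only nonzero summand with $D\supseteq A$, and it satisfies (ii).

A product of basis vectors occurring in $\omega'$ has at most $|A|+\dim(L_r\cap E)=r-|Z|$ factors in $L_r$. Since $0\ne\omega'\in K(r,j)$, we obtain $j\le r-|Z|$, which is (i).

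If $|A|+|Z|>r$, apply the case just proved to a subset of $Z$ of size $r-|A|$. It gives $|A|\ge j$, so this case does not occur. ∎

*Step 2 (collapsing).* The *nerve* of sets $Y_1,\dots,Y_n$ consists of the empty set and all nonempty $S\subseteq[n]$ with $\bigcap_{i\in S}Y_i\ne\emptyset$. We use the following result.

**PROPOSITION 1** (Wegner [15]). *Let $\mathcal F$ be the nerve of finitely many convex sets in $\mathbb R^p$. There are families $\mathcal F=\mathcal F_0\supset\mathcal F_1\supset\dots\supset\mathcal F_q$, where $\mathcal F_q$ has no nonempty member, and*

$$\mathcal F_{i+1}=\{S\in\mathcal F_i:A_i\not\subseteq S\}$$

*for a set $A_i\in\mathcal F_i$ that has at most $p$ elements and lies in exactly one maximal member $\sigma_i$ of $\mathcal F_i$.*

For $p=0$ the nerve has a single maximal member, and one takes $A_0=\emptyset$. Note that every $\mathcal F_i$ is closed under taking subsets.

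The sublevel families of $J$ are nerves in dimension $d-1$, one less than the number of variables. This is the source of the gain over (3).

**LEMMA 2.** *For every $S\subseteq[n]$, the family $\mathcal F=\{T\subseteq[n]:J(T)\le J(S)\}$ is the nerve of $n$ convex sets in $\mathbb R^{d-1}$.*

*Proof.* If $J(S)=J([n])$, then $\mathcal F$ contains all subsets of $[n]$ and is the nerve of $n$ copies of a point.

Otherwise put $z=x_{[n]}$ and $Q=\operatorname{conv}\{x_T:T\in\mathcal F\}\subseteq\mathcal X$. The cost is at most $J(S)$ on $Q$. Hence $z\notin Q$, and $\mathcal F$ is the nerve of the sets $Q_i=Q\cap\mathcal X_{\delta^{(i)}}$.

Take a hyperplane that strictly separates $z$ from the polytope $Q$. Let $Y_i$ be the central projection of $Q_i$ from $z$ onto this hyperplane. Each $Y_i$ is convex. If some of the $Q_i$ have a common point, so do the corresponding $Y_i$.

Conversely, suppose that the $Y_i$, $i\in T$, have a common point. Then one ray from $z$ meets every $Q_i$, $i\in T$. Let $u$ be the point of $Q$ on this ray that is nearest to $z$. For each $i\in T$, the point $u$ lies on the segment between $z$ and a point of $Q_i$. Both endpoints belong to $\mathcal X_{\delta^{(i)}}$, so $u\in Q_i$. The $Y_i$ therefore have the same nerve as the $Q_i$. ∎

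**LEMMA 3.** *Let $d\le r\le n$ and $0\ne\omega\in K(r,d)$. If $S$ maximizes $J$ over $\operatorname{supp}\omega$, then $|Z(S)|\le r-d$.*

*Proof.* Apply Proposition 1, with $p=d-1$, to the family $\mathcal F$ of Lemma 2. We construct elements $\omega_i\in K(r,d)$ supported in $\mathcal F_i$, starting from $\omega_0=\omega$.

If no member of $\operatorname{supp}\omega_i$ contains $A_i$, put $\omega_i'=0$. Otherwise, all members containing $A_i$ lie in $\sigma_i$. Lemma 1 then applies with $j=d$, $A=A_i$ and $Z=[n]\setminus\sigma_i$. It gives

$$n-|\sigma_i|\le r-d\tag{10}$$

and an element $\omega_i'\in K(r,d)$, supported on subsets of $\sigma_i$, that agrees with $\omega_i$ on the sets containing $A_i$. In both cases, $\omega_{i+1}=\omega_i-\omega_i'$ is supported in $\mathcal F_{i+1}$.

Since $N\ge1$, we have $\omega_q=0$, and so $\omega=\sum_i\omega_i'$. Therefore $S\in\operatorname{supp}\omega_i'$ for some $i$. For this $i$, inequality (10) holds, $S\subseteq\sigma_i$, and $J(\sigma_i)\le J(S)$. By (9),

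$$Z(S)=Z(\sigma_i)\subseteq[n]\setminus\sigma_i,$$

and the lemma follows from (10). ∎

*Step 3 (counting).* Let $G=\{j\le d-1:\epsilon_j<1\}$, and put $r_j=\lceil\epsilon_jn\rceil$ for $j\in G$. Take $n$ so large that $r_j>j$ for all $j\in G$. Call an $N$-subset $S$ of $[n]$ *bad* if the index $j=\min\{s(S),d-1\}$ lies in $G$ and $|Z(S)|\ge r_j-j$. We claim that

$$\#\{\text{bad sets}\}\le\#\{T\subseteq[n]:\ |T|=N,\ |T\cap[r_j]|\le j\text{ for some }j\in G\}.\tag{11}$$

The right-hand side is the codimension of $K=\bigcap_{j\in G}K(r_j,j+1)$ in $\bigwedge^N\mathbb R^n$, because all these spaces are spanned by subsets of the same basis $\{f_T\}$. If (11) fails, there is a nonzero $\omega\in K$ supported on bad sets. Let $S$ maximize $J$ over $\operatorname{supp}\omega$, and put $j=\min\{s(S),d-1\}\in G$.

If $s(S)\le d-1$, choose $A\subseteq S$ with $|A|=j$ and $x_A=x_S$. Any $S'\in\operatorname{supp}\omega$ containing $A$ has $J(S')\le J(S)=J(A)$. By (9), it is disjoint from $Z(S)$. Lemma 1, applied in $K(r_j,j+1)$, gives $|Z(S)|\le r_j-j-1$.

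If $s(S)\ge d$, then $j=d-1$ and $\omega\in K(r_j,d)$. Lemma 3 gives $|Z(S)|\le r_j-d=r_j-j-1$.

In both cases $S$ is not bad. This contradiction proves (11).

*Step 4 (passing to the limit).* Now let $\delta^{(1)},\delta^{(2)},\dots$ be independent with law $\mathbb P$. All $N$-subsets of $[n]$ are bad with the same probability. Let $T_1<\dots<T_N$ be the elements of a uniformly random $N$-subset of $[n]$. Taking expectations in (11) and dividing by $\binom nN$ gives

$$\mathbb P^n\{[N]\text{ is bad}\}\le\Pr\{T_{j+1}>r_j\text{ for some }j\in G\}.$$

The vector $(T_1,\dots,T_N)/n$ converges in law to $(U_{(1)},\dots,U_{(N)})$, which has a density. So the right-hand side tends to $\beta_d$.

By the strong law of large numbers, applied conditionally on the first $N$ constraints, $|Z([N])|/n\to V(x_N^*)$ almost surely. Hence, almost surely on the event $\{V(x_N^*)>\epsilon_{s_N^*}\}$, the set $[N]$ is bad for all large $n$. Fatou's lemma yields (7). ∎

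## 4. Proof of Theorem 2.

**PART 1: THE LOWER BOUND FOR $k=2$.**

This is the case $k=2$ of Calafiore's lower bound in (4). We include a short example for completeness.

Let $\mathbb P$ be uniform on $[M]$, with $M$ large. Put $m=\lfloor\epsilon M\rfloor+3$, and split $[m]$ into two halves of nearly equal size. The decisions are the subsets of $[m]$ with at most one element in each half, together with $[m]$ itself. The cost is the cardinality. A decision satisfies constraint $\delta$ if it contains $\delta$ or if $\delta>m$.

Every instance has a unique solution and complexity at most 2. The violation probability exceeds $\epsilon$ if at most one draw falls in $[m]$, or if exactly two do and they lie in different halves. The probability of this event tends to $B_2(\epsilon)+\frac12b_2(\epsilon)$ as $M\to\infty$.

**PART 2: INEQUALITY (8) FOR EVERY PROBLEM.**

We keep the notation of section 3, Part 2. Property (9) does not use convexity. With probability 1, all sublists of $\delta^{(1)},\dots,\delta^{(n)}$ have complexity at most $k$; fix such a list. Every $S$ with $|S|\ge k$ then contains a $k$-subset with the same solution, obtained by enlarging a smallest reproducing subset within $S$.

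Put $r=\lceil\epsilon n\rceil$, with $n$ so large that $r>k$. Call $S$ *heavy* if $|Z(S)|\ge r-k$, and *light* otherwise.

Let $v_i=(1,i,\dots,i^{r-1})\in\mathbb R^r$ for $i\in[n]$. Any $r$ of these vectors form a basis. List the $k$-subsets of $[n]$ in order of nonincreasing $J$. Call a $k$-subset $A$ a *pivot* if $v_A\in\bigwedge^k\mathbb R^r$ is not in the span of the $v_{A'}$ with $A'$ preceding $A$. There are exactly $\binom rk$ pivots. Let $h$ be the number of heavy ones.

*Step 1 (reduction to pivots).* We show that

$$\#\{\text{heavy }N\text{-sets}\}\le\sum_{i=0}^{k-1}\binom ri\binom{n-r}{N-i}+h\binom{n-r}{N-k}.\tag{12}$$

The sum is the codimension of $K(r,k)$. It therefore suffices to prove that the space $\Omega$ of elements of $K(r,k)$ supported on heavy sets has dimension at most $h\binom{n-r}{N-k}$.

For $A=\{a_1<\dots<a_k\}$, let $\iota_A$ denote successive contraction with the coordinate functionals $a_1,\dots,a_k$. Thus $\iota_Ae_S=\pm e_{S\setminus A}$ if $A\subseteq S$, and $\iota_Ae_S=0$ otherwise. Define

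$$\Phi_A=\Pi\circ\iota_A:\ K(r,k)\longrightarrow{\textstyle\bigwedge^{N-k}}(\mathbb R^n/L_r),$$

where $\Pi$ is induced by the quotient map. The target has dimension $\binom{n-r}{N-k}$.

For $l_1,\dots,l_k\in L_r$, the Leibniz rule gives

$$\Phi_A(l_1\wedge\dots\wedge l_k\wedge\eta)=\det\big(l_i(a_j)\big)\,\Pi\eta,$$

because $\Pi$ annihilates every term that retains a factor $l_i$. Here $l_i(a)$ is coordinate $a$ of $l_i$. It is a linear function of $v_a$, so the determinant is a linear function of $v_A$. Consequently, every linear relation among the $v_A$ also holds among the maps $\Phi_A$.

Let $0\ne\omega\in\Omega$, and let $A$ be the first set in the list that is contained in a member of $\operatorname{supp}\omega$. Consider any $S\in\operatorname{supp}\omega$ containing $A$. It has a $k$-subset with the same solution as $S$, and that subset does not precede $A$. Hence $J(S)\le J(A)$, and (9) gives $Z(S)=Z(A)$.

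It follows that $A$ is heavy. It also follows that $\iota_A\omega$ is a nonzero element of $\bigwedge E$, where $E$ is spanned by the $e_i$ with $i\notin A\cup Z(A)$. Since $|A\cup Z(A)|\ge r$, we have $E\cap L_r=\{0\}$, and so $\Phi_A\omega\ne0$.

On the other hand, $\Phi_{A'}\omega=0$ for every $A'$ preceding $A$. Thus $A$ is a heavy pivot. The maps $\Phi_A$, with $A$ ranging over the heavy pivots, therefore have no common nonzero kernel element in $\Omega$. This proves (12).

*Step 2 (the number of heavy pivots).* Let $A$ be a heavy $k$-set and $y\in Z(A)$. By (9), $J(A\cup\{y\})>J(A)$. A $k$-subset that reproduces the solution of $A\cup\{y\}$ thus precedes $A$. In other words,

$$(A\setminus\{a\})\cup\{y\}\ \text{ precedes } A\ \text{ for some }a\in A.\tag{13}$$

If $A'$ denotes that earlier set, then $v_A\wedge v_y=\pm v_{A'}\wedge v_a$. The vectors indexed by $A\cup Z(A)$ span $\mathbb R^r$, and $v_A\wedge v_a=0$ for $a\in A$. Therefore

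$$v_A\wedge\mathbb R^r\subseteq\sum_{A'\text{ preceding }A}v_{A'}\wedge\mathbb R^r.$$

The same inclusion holds by definition when $A$ is not a pivot. By induction along the list, $\bigwedge^{k+1}\mathbb R^r$ is the sum of the spaces $v_A\wedge\mathbb R^r$ over the light pivots alone.

Each of these spaces has dimension $r-k$. So there are at least $\binom r{k+1}/(r-k)=\binom rk/(k+1)$ light pivots, and

$$h\le\frac k{k+1}\binom rk.\tag{14}$$

*Step 3 (the case $k=2$).* The following lemma adapts the classical inductive proof of Mantel's theorem [13] to linear spans.

**LEMMA 4.** *Let $v_1,\dots,v_n$ be any vectors in an $r$-dimensional space $W$. List the pairs in $[n]$ in any order, and define pivots as above. Call $\{a,b\}$ covered if $W$ is spanned by $v_a$, $v_b$ and those $v_y$ for which $\{a,y\}$ or $\{b,y\}$ precedes $\{a,b\}$. Then there are at most $r^2/4$ covered pivots.*

*Proof.* We use induction on $r$. For $r\le1$ there are no pivots. Let $r\ge2$, and let $\{a,b\}$ be the first covered pivot; if there is none, we are done.

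The vectors $v_a,v_b$ are independent, so $\overline W=W/\operatorname{span}\{v_a,v_b\}$ has dimension $r-2$. The kernel $H$ of $\bigwedge^2W\to\bigwedge^2\overline W$ has dimension $2r-3$.

Let $Y_t$ be the span of the first $t$ products $v_A$, and let $\overline Y_t$ be its image in $\bigwedge^2\overline W$. Then

$$\dim Y_t=\dim\overline Y_t+\dim(Y_t\cap H),$$

and every pivot raises exactly one of the two terms on the right.

A covered pair remains covered in $\overline W$. By induction, at most $(r-2)^2/4$ covered pivots raise the first term.

Since $\{a,b\}$ is covered, there are $r-2$ vectors $v_y$, independent modulo $v_a$ and $v_b$, for each of which $v_a\wedge v_y$ or $v_b\wedge v_y$ occurs, up to sign, before $\{a,b\}$. Choosing one such product for each $y$ gives $r-2$ independent elements of $H$. The second term is thus already at least $r-2$ before the first covered pivot. At most $(2r-3)-(r-2)=r-1$ covered pivots can raise it.

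The total is at most $(r-2)^2/4+r-1=r^2/4$. ∎

By (13), every heavy pair is covered. Hence $h\le r^2/4$ when $k=2$.

*Step 4 (passing to the limit).* By (14) and Step 3, $h\le(\theta_k+o(1))\binom rk$ as $n\to\infty$, uniformly over the lists. Moreover,

$$\binom ri\binom{n-r}{N-i}\Big/\binom nN\longrightarrow b_i(\epsilon).$$

Taking expectations in (12) and dividing by $\binom nN$ gives

$$\limsup_{n\to\infty}\mathbb P^n\{[N]\text{ is heavy}\}\le B_k(\epsilon)+\theta_kb_k(\epsilon).$$

As in section 3, almost surely on $\{V(x_N^*)>\epsilon\}$ the set $[N]$ is heavy for all large $n$. Fatou's lemma yields (8). ∎
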